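# Constant Modulus Algorithm Meets Multipath: Dimension-Free Basins of Attraction from Nearly Linear Record Lengths

Claude

*Autonomous unpublished manuscript*

*Abstract*—Feres and Ding established a finite-sample regularity condition for the constant modulus algorithm (CMA) on noiseless flat channels with $L$ QAM users, within distance $O(L^{-1/2})$ of a solution. We enlarge this distance to an absolute constant and allow noise and intersymbol interference. With $N$ source and noise streams and a combined response of $D$ taps, order $D(N+\log D)$ consecutive samples suffice. If the Wiener error is below an absolute constant, whitened Wirtinger Flow converges geometrically from every point of this basin to a near-Wiener equalizer. The stepsize is constant when the error term is clipped, and smaller otherwise. On full-rank channels with weak noise, convergence extends to any fixed initial response with a dominant tap, with constants depending on its norm and margin. For noiseless QPSK, our record length is necessary, up to a constant factor, for a dimension-free regularity condition.

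*Index Terms*—Constant modulus algorithm, Wirtinger Flow, blind equalization, random Toeplitz matrices.

## I. INTRODUCTION

Devices in a grant-free network send short packets without being scheduled. Packets overlap at the receiver, and on a wideband link each one also overlaps with its own echoes. Pilots that resolve all users and delays can occupy much of a packet. Blind receivers avoid this cost, provided that one packet holds enough data to train them.

The standard blind receiver is Godard's constant modulus algorithm (CMA) [1]. Its behavior with unlimited data is well understood. Ill-convergence can occur [2], but noiseless full-rank channels have no undesirable minima [3]. The role of the dominant tap in selecting the recovered signal is classical [4], [5]. In noise, constant modulus (CM) receivers lie near good Wiener receivers [6], [7].

Feres and Ding [8] obtained a finite-sample guarantee by adapting the analysis of Wirtinger Flow (WF) [9]. Their main theorem uses order $L$ independent samples of a noiseless, flat, full-rank mixture. It applies in a ball whose radius decays as $L^{-1/2}$, and noise is left for future work.

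Related nonconvex problems have stronger guarantees. In phase retrieval with independent measurements, truncation gives a constant basin and stepsize [10], and noisy subgaussian designs are treated in [11]. For independent component analysis with independent samples, [12] gives an efficient method with quadratic sample size. These results do not cover an equalizer, whose successive input vectors share almost all their entries. The closest work with such dependence is on convolutional phase retrieval with a known Gaussian sequence [13]. For a filter of length $D$, that guarantee uses at least $D\log^{31}D$ samples and an initial error of order $\log^{-6}D$.

In this paper we prove the following for i.i.d. square-QAM sources.

1. The regularity condition of [8] holds in a ball of absolute radius, on channels with memory, from order $D(N+\log D)$ samples. If the Wiener error is below an absolute constant, whitened WF converges geometrically from this ball. No rank condition is needed (Theorem 1).
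2. On full-rank channels with weak noise, the same order of samples suffices from any fixed initial response of bounded norm in which one tap dominates by a fixed margin (Theorem 2).
3. For noiseless QPSK, the regularity condition with dimension-free constants requires this order of samples, including the logarithm (Theorem 3).

The first two results improve on [8] already for flat channels. The main new tool is a sharp bound on the energy that any filter can concentrate in a small set of output samples.

Section II gives the model and Section III the algorithm. Section IV states the results, and Section V concludes. Proofs are in the appendices.

*Notations:* We write $\langle u,v\rangle=v^{\mathsf H}u$ and $\operatorname{dist}(q,q')=\min_\phi\|q-e^{i\phi}q'\|$. The distance $\operatorname{dist}_\Sigma$ uses the norm $\|h\|_\Sigma=(h^{\mathsf H}\Sigma h)^{1/2}$. The symbol $\dagger$ denotes the pseudoinverse and $\mathbf 1[\cdot]$ an indicator. Positive constants $c,C$ may change from line to line. They do not depend on the dimensions, the constellation, the clipping level or the channel.

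## II. SYSTEM MODEL

### A. Blind Recovery over Multipath Channels

There are $L$ independent users. Each sends i.i.d. uniform symbols from a unit-power square QAM constellation of size $Q$. A symbol $a$ has independent symmetric real and imaginary parts, and
$$\mathbb Ea=\mathbb Ea^2=0,\qquad |a|^2\le3,\qquad R_2:=\mathbb E|a|^4\in[1,1.4].$$
At time $t$, the $M$ antennas receive
$$\sum_{d=0}^{D_h}H_d\,a_{\rm s}[t-d]+\sigma a_{\rm n}[t].\tag{1}$$
Here the $H_d$ are deterministic, $a_{\rm s}[t]\in\mathbb C^L$ holds the symbols, and $a_{\rm n}[t]\sim\mathcal{CN}(0,I_M)$ is independent white noise.

Let $a[t]\in\mathbb C^N$ collect all streams, so that $N=L$ if $\sigma=0$ and $N=L+M$ otherwise. An equalizer with $D_w$ taps acts on the stack $x_k$ of the last $D_w$ received vectors. With $D=D_h+D_w$,
$$x_k=Gs_k,\qquad s_k=\big[a[k]^{\mathsf T}\ \cdots\ a[k-D+1]^{\mathsf T}\big]^{\mathsf T}\in\mathbb C^{ND},\tag{2}$$
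for $k=1,\dots,K$ and a deterministic matrix $G$. We set
$$S=\frac1K\sum_{k=1}^Ks_ks_k^{\mathsf H},\qquad K_0=D(N+\log D).\tag{3}$$
The setting of [8, Theorem 1] is $D=1$ and $\sigma=0$, with $G$ of full column rank. There $K_0=L$.

### B. Combined Response and Wiener Receiver

An equalizer $w$ has combined response $q=G^{\mathsf H}w$, and $x_k^{\mathsf H}w=s_k^{\mathsf H}q$. The attainable responses form the subspace $V=\operatorname{range}(G^{\mathsf H})$. Let $P$ be the orthogonal projector onto $V$.

Fix a *source coordinate* $j$, that is, a user and a delay. Put $z=e_j$ and $a_k=s_{k,j}$. The mean squared error (MSE) of $q$ in estimating $a_k$ is $\|q-z\|^2$. The Wiener response and its MSE are therefore
$$p=Pz,\qquad \nu^2=\|z-p\|^2.$$
A noiseless full-rank channel has $P=I$ and $\nu=0$.

## III. WF-BASED CONSTANT MODULUS EQUALIZATION

For a clipping level $\tau\in[4,\infty]$, define the cost and its Wirtinger gradient by
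$$f(q)=\frac1K\sum_{k=1}^K\int_{R_2}^{|s_k^{\mathsf H}q|^2}\big(\min\{x,\tau\}-R_2\big)\,dx,\tag{4}$$
$$\nabla f(q)=\frac1K\sum_{k=1}^K\psi(s_k^{\mathsf H}q)s_k,\qquad \psi(y)=\big(\min\{|y|^2,\tau\}-R_2\big)y.\tag{5}$$
The choice $\tau=\infty$ is exactly the CM cost of [1], [8]. A finite $\tau$ limits the influence of large outputs, in the spirit of [10]. Our results cover both choices.

**Algorithm 1** Whitened WF-CMA

*Given:* $x_1,\dots,x_K$, an initial $w^0$, a level $\tau$ and a stepsize $\mu$.

1. Compute $R_x=K^{-1}\sum_kx_kx_k^{\mathsf H}$.
2. For $t=0,1,\dots$, set $w^{t+1}=w^t-\mu R_x^\dagger K^{-1}\sum_k\psi(x_k^{\mathsf H}w^t)x_k$.

When $S$ is invertible, a singular value decomposition of $G$ shows that
$$q^{t+1}=q^t-\mu\Gamma\nabla f(q^t),\qquad \Gamma=(P\Sigma P)^\dagger,\tag{6}$$
with $\Sigma=S$. Using the true covariance in place of $R_x$ gives $\Sigma=I$. For $\Sigma=P=I$ and $\tau=\infty$, (6) is the recursion analyzed in [8, Eq. (33)]. Throughout, $\Sigma$ may be either $I$ or $S$.

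The admissible stepsize is governed by
$$B=\min\Big\{\tau,\ 2\max_k\|s_k\|^2\Big\}.$$
Without noise, $B\le\min\{\tau,6LD\}$.

## IV. THEORETICAL CONVERGENCE ANALYSIS

### A. The Guarantee for Flat Channels

Let $z_q$ be the point of $\{e^{i\phi}z\}$ nearest to $q$. The regularity condition of [8] is
$$\operatorname{Re}\langle\nabla f(q)-\nabla f(z_q),q-z_q\rangle\ge\frac1\alpha\|q-z_q\|^2+\frac1\beta\|\nabla f(q)-\nabla f(z_q)\|^2.\tag{7}$$
It is stated there for $\operatorname{dist}(q,z)\le(10a_{\max}\sqrt L)^{-1}$, where $a_{\max}$ is the peak symbol modulus. The constants are $(\alpha,\beta)=(3,235)$ for QPSK and $(83,959)$ otherwise.

The contraction toward $z$ in [8, Eq. (34)] needs a correction when $Q\ne4$. Applied at $q^t=z$ with small $\mu$, it forces $K^{-1}\sum_k(|a_k|^4-R_2|a_k|^2)=0$. The probability of this event tends to zero with $K$. We therefore prove contraction toward a nearby minimizer of the sample cost.

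### B. Convergence in a Dimension-Free Basin

**Theorem 1.** *There are absolute constants $\epsilon,c,C>0$ with the following property. Let $\tau\in[4,\infty]$, $\nu\le c$, $0<\eta\le c$ and $K\ge CK_0/\eta^2$. With probability at least*
$$1-Ce^{-c\eta^2K/D}-\mathbf 1[\nu>0]\,\frac{CD}{\eta^2K},$$
*we have $\|\Sigma-I\|\le0.01$, and the following statements hold.*

*(a) Condition (7) holds with $\alpha=3$ and $\beta=48B$ for all $q$ with $\operatorname{dist}(q,z)\le\epsilon$.*

*(b) The restriction of $f$ to $V$ has a local minimizer $\hat q$ with*
$$\|\hat q-p\|\le C\big(\nu^2+\eta\nu+\eta\,\mathbf 1[Q\ne4]\big).\tag{8}$$

*(c) For every $0<\mu\le1/(25B)$ and every $q^0\in V$ with $\operatorname{dist}(q^0,z)\le\epsilon$, the iterates (6) satisfy*
$$\operatorname{dist}_\Sigma^2(q^{t+1},\hat q)\le\Big(1-\frac{2\mu}{3\|\Sigma\|}\Big)\operatorname{dist}_\Sigma^2(q^t,\hat q),\qquad t\ge0.\tag{9}$$

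The starting point in (c) may depend on the data. For QPSK with $\nu=0$, recovery is exact. In general, the MSE of $\hat q$ exceeds the Wiener MSE by $\|\hat q-p\|^2=O(\nu^4+\eta^2)$. This is a finite-record counterpart of the bound in [7].

To compare with [8], take its setting and fix $\eta$. The sample size is then $CL$, and the failure probability is $Ce^{-cK}$, as in [8]. The radius is larger by a factor of order $\sqrt L$. Moreover, all outputs have modulus below $2$ in the ball of [8], so the costs with $\tau=4$ and $\tau=\infty$ agree there. Once $L$ exceeds an absolute constant, (a) thus gives (7) on that ball with $(\alpha,\beta)=(3,192)$ for every $Q$.

The proof has three steps.

1. **Spreading of the output energy.** Lemma 1 shows that no filter puts much energy on few samples.
2. **Concentration at the solution.** Lemma 2 controls the gradient and Hessian at $z$.
3. **Geometry near the solution.** Moving $q$ by a small constant changes few outputs appreciably, and those outputs carry little curvature. This gives Lemma 3. Lemmas 4 and 5 then control the stepsize and the limit.

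With $y_k=s_k^{\mathsf H}q$ and $u_k=s_k^{\mathsf H}v$, the quadratic form of the derivative of $\nabla f$ is
$$\nabla^2f(q)[v]=\frac1K\sum_k\big(\Theta(y_k,u_k)-R_2|u_k|^2\big),\tag{10}$$
where
$$\Theta(y,u)=\min\{|y|^2,\tau\}|u|^2+2\big(\operatorname{Re}\bar yu\big)^2\,\mathbf 1[|y|^2<\tau]\ge0.$$
We take (10) as a definition when some $|y_k|^2=\tau$.

**Lemma 1 (Energy Spreading).** *Let $K\ge D$, $1\le m\le K$ and $x\ge0$. With probability at least $1-e^{-x}$, all unit vectors $v$ and all sets $\mathcal I$ of at most $m$ sample indices satisfy*
$$\sum_{k\in\mathcal I}|s_k^{\mathsf H}v|^2\le C\Big(m\log\frac{eK}m+K_0+Dx\Big).$$

*Proof.* See Appendix B. ∎

In particular, for each $\delta>0$ there are $\theta\in(0,1/2)$ and $C_\delta$ such that, if $K\ge C_\delta K_0$, then with probability at least $1-e^{-\theta K/D}$,
$$\sum_{k\in\mathcal I}|s_k^{\mathsf H}v|^2\le\delta K\|v\|^2\quad\text{for all }v\text{ and all }|\mathcal I|\le\lceil\theta K\rceil.\tag{11}$$

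The closest estimate we know is that of Cherapanamjeri and Nelson [14], who obtain uniform approximation for order $\log^5D$ stacked randomized Hadamard transforms. We borrow their idea of exposing coordinates in order of decreasing magnitude. An infimal convolution inequality lets us add the squares of the resulting errors, so that only one logarithm appears in Lemma 1.

**Lemma 2 (Concentration at the Solution).** *Let $0<\eta\le c$ and $K\ge CK_0/\eta^2$. With probability at least $1-Ce^{-c\eta^2K/D}$,*
$$\|S-I\|\le\eta,\qquad\|\nabla f(z)\|\le\eta\,\mathbf 1[Q\ne4],$$
*and $\big|\nabla^2f(z)[v]-\mathbb E\nabla^2f(z)[v]\big|\le0.02\|v\|^2$ for all $v$.*

*Proof.* See Appendix C. ∎

**Lemma 3 (Local Curvature).** *There is an absolute $\epsilon\in(0,0.01)$ such that, under the assumptions of Lemma 2 and with a probability of the same form,*
$$\nabla^2f(q)[v]\ge\tfrac12\|v\|^2\quad\text{whenever }\|q-z\|\le5\epsilon\text{ and }|\operatorname{Im}v_j|\le\tfrac14\|v\|.$$

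*Proof.* See Appendix D. ∎

**Lemma 4 (Smoothness).** *Suppose $\|S-I\|\le0.01$, $r\ge1$ and $\|q\|^2,\|q'\|^2\le2r$. Let $A$ be the symmetric real-linear operator whose quadratic form is the average of (10) over the segment $[q,q']$. Then*
$$\nabla f(q')-\nabla f(q)=A(q'-q),\qquad-1.5I\preceq A\preceq4rBI.$$

*Proof.* The function $\psi$ is locally Lipschitz, and it is smooth off the circle $|y|^2=\tau$. A line meets this circle at most twice, so we may integrate along the segment. The bounds follow from $0\le\Theta(y_k,u)\le3rB|u|^2$ and $R_2\le1.4$. ∎

**Lemma 5 (Fluctuation at a Fixed Point).** *Let $K\ge K_0$ and $\xi_k=g(s_k)$, where $g$ is a deterministic scalar function and $\mathbb E|\xi_k|^8\le1$. Then $Z=K^{-1}\sum_k(\xi_ks_k-\mathbb E\xi_ks_k)$ satisfies*
$$\mathbb E\big(\|Z\|^2-CK_0/K\big)_+^2\le CDK_0/K^2.\tag{12}$$
*Consequently, $\Pr(\|Z\|>\eta)\le CD/(\eta^2K)$ when $K\ge CK_0/\eta^2$.*

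*Proof.* See Appendix E. ∎

Appendix F combines these lemmas to prove Theorem 1.

### C. Convergence from a Dominant Tap

Let $\bar\nu$ be the largest distance to $V$ of a unit vector supported on the source coordinates. Then $\nu\le\bar\nu$. If the source part $G_{\rm s}$ of $G$ has full column rank, zero forcing gives $\bar\nu\le\sigma/\sigma_{\min}(G_{\rm s})$.

**Theorem 2.** *For each $\gamma\in(0,1/2]$ there are $c_\gamma,C_\gamma>0$, depending only on $\gamma$, with the following property. Let $q^\circ$ be a deterministic vector supported on the source coordinates, with*
$$\|q^\circ\|^2\le1/\gamma,\qquad|q_j^\circ|^2\ge\gamma+\max_{i\ne j}|q_i^\circ|^2.\tag{13}$$
*Suppose $\bar\nu\le c_\gamma$, $\tau\in[C_\gamma,\infty]$, $0<\eta\le c_\gamma$ and $K\ge C_\gamma K_0/\eta^2$. Fix $\mu>0$. With probability at least $1-C_\gamma D/(\eta^2K)$, the conclusions of Theorem 1 hold together with the following.*

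*If $\mu B\le c_\gamma$, then from every $q^0\in V$ with $\|q^0-q^\circ\|\le c_\gamma$, the iterates (6) reach $\operatorname{dist}(q^t,z)\le\epsilon$ within $C_\gamma/\mu$ steps. From then on they obey (9).*

*Proof.* See Appendix G. ∎

Condition (13) allows the total interference to be much stronger than the desired tap. For the usual single-spike $w^0$, we may take $q^\circ$ to be the conjugated channel coefficients at one antenna, and then $\|q^0-q^\circ\|=\sigma$. Under the hypotheses above, the algorithm recovers the user and delay with the strongest path to that antenna.

### D. Necessity of the Record Length

**Theorem 3.** *Let $Q=4$, $\sigma=0$, $LD\ge2$ and $K\ge D$. With probability at least $1-Ce^{-c(L+\log D)}$, any positive $\alpha,\beta$ for which (7) holds in some neighborhood of $z$ in $\mathbb C^{LD}$ satisfy*
$$\alpha\ge1,\qquad\beta\ge c\,\frac{D(L+\log D)}K-1.$$

*Proof.* See Appendix H. ∎

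Thus the record length in Theorem 1(a), with $\tau=4$, cannot be reduced by more than a constant factor, however small the ball is made.

### E. Computational Complexity

Let $n_w=MD_w$ be the number of equalizer coefficients. Computing $R_x^\dagger$ costs $O(Kn_w^2+n_w^3)$, and each iteration costs $O(Kn_w+n_w^2)$. With $\mu=1/(25B)$, Theorem 1 gives distance $\delta$ from $\hat q$ after $O(B\log(1/\delta))$ iterations. This is $O(\log(1/\delta))$ for $\tau=4$, and $O(LD\log(1/\delta))$ for the unclipped noiseless cost.

## V. CONCLUSION

We have shown that CMA has a basin of attraction of absolute radius on noisy multipath channels with small Wiener error, once the record has order $D(N+\log D)$ samples. On full-rank channels with weak noise, the guarantee extends to fixed initial responses with a dominant tap.

We have not optimized the constants $\epsilon,c,C$. The constants in Theorem 2 deteriorate as the margin vanishes, so that theorem gives no nearly linear guarantee for a uniformly random start in high dimension. Theorem 3 concerns the regularity condition and is not a lower bound for arbitrary receivers.

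## APPENDIX A: TECHNICAL TOOLS

We use the Hoeffding and Bernstein inequalities and the volumetric bound for nets [15], together with the following results.

*Infimal convolution* [16]. If $\xi\sim\mathcal{CN}(0,I)$ and $h\ge0$ is continuous with finite mean, then
$$\mathbb E\exp\Big(\inf_\zeta\{h(\zeta)+\|\xi-\zeta\|^2\}\Big)\le\exp\mathbb Eh(\xi).\tag{14}$$
This is the dual form of Talagrand's Gaussian transportation inequality.

*Decoupling* [17]. Let $U=\sum h_{i_1\dots i_n}(X_{i_1},\dots,X_{i_n})$, where the $X_i$ are independent, the kernels are Banach-space valued, and the sum runs over distinct indices. Let $U'$ use an independent copy of $(X_i)$ in each argument. Then $\Pr(\|U\|\ge x)\le C_n\Pr(C_n\|U'\|\ge x)$.

*Hanson–Wright* [15]. If $X$ has independent centered entries with bounded subgaussian norms, then
$$\Pr\big(|X^{\mathsf T}AX-\mathbb EX^{\mathsf T}AX|>x\big)\le C\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

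*Convex concentration* (Talagrand; see [15]). A convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/\lambda^2}$.

*Salem–Zygmund* [18]. For independent random signs $\varepsilon_t$, $\mathbb E\sup_\phi|\sum_{t=1}^n\varepsilon_te^{it\phi}|\ge c\sqrt{n\log n}$.

For deterministic $v$, the variable $s_k^{\mathsf H}v$ has subgaussian norm at most $C\|v\|$. Since $\mathbb Es_ks_k^{\mathsf H}=I$, every scalar variable $\xi$ satisfies $\|\mathbb E\xi s_k\|\le\|\xi\|_{L^2}$.

Finally, let $F$ be the mean of the unclipped cost. Expanding fourth moments gives
$$[\nabla F(q)]_i=\Big(2\|q\|^2-R_2-(2-R_2)|q_i|^2\,\mathbf 1[i\text{ is a source coordinate}]\Big)q_i.\tag{15}$$

## APPENDIX B: PROOF OF LEMMA 1

Write $\|U\|_{(m)}$ for the Euclidean norm of the $m$ entries of largest modulus in an array $U$. Let $Y=\sup_{\|v\|=1}\|(s_k^{\mathsf H}v)_k\|_{(m)}$. By Markov's inequality, it suffices to show that
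$$\mathbb Ee^{cY^2/D}\le\exp\big(C[m\log(eK/m)+K_0]/D\big).\tag{16}$$

**1) Reduction to Gaussian streams.** The variable $Y$ is a seminorm of the real and imaginary parts of the stream entries. Each part of a symbol is symmetric and bounded by $\sqrt{3/2}$. In convex order it is dominated by $\sqrt{3/2}$ times a random sign. By Jensen's inequality, the latter is dominated by $3\operatorname{Re}g$, where $g\sim\mathcal{CN}(0,1)$. The parts of the noise entries are also dominated by $3\operatorname{Re}g$. Replacing the variables one at a time and rescaling, we may assume that all entries are i.i.d. $\mathcal{CN}(0,1)$.

**2) Reduction to circular convolutions.** Cut the sample indices into consecutive blocks of length $D$. Blocks of equal parity depend on disjoint intervals of $2D$ times. Each parity class has at most $J=\lceil K/2D\rceil\le K/D$ blocks.

The outputs in one block are among those of a circular convolution of length $2D$. After a unitary discrete Fourier transform, the outputs of one parity class therefore form a subarray of
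$$U(b)=\sum_{\ell=1}^{2D}(\Xi_\ell b_\ell)\varphi_\ell^{\mathsf T}\in\mathbb C^{J\times2D}.$$
Here the $\Xi_\ell$ are independent $J\times N$ standard complex Gaussian matrices. The $\varphi_\ell$ are orthogonal Fourier vectors with entries of modulus one. The Fourier coefficients $b_\ell\in\mathbb C^N$ of $v$ satisfy $\sum_\ell\|b_\ell\|^2=1$.

By Cauchy–Schwarz over the two parity classes, it suffices to prove (16) for $Y_{\rm c}=\sup_{\|b\|=1}\|U(b)\|_{(m)}$.

**3) Discretization.** Order the numbers $\|b_\ell\|^2$ as $x_1\ge\dots\ge x_{2D}$. Let $\Lambda=\lfloor\log_22D\rfloor+1$. For $0\le n<\Lambda$ and $1\le i\le2D$, put
$$k_n=\lfloor\Lambda2^nx_{2^n}\rfloor+1,\qquad\lambda_i^2=\sum_{n:\,2^{n+1}>i}\frac{k_n}{\Lambda2^n}.$$
Since $\sum_n2^nx_{2^n}\le2$, we have $\sum_nk_n\le3\Lambda$. The profile $\lambda$ is positive and nonincreasing, with $\lambda_i^2\ge x_i$ and $\sum_i\lambda_i^2\le6$. At most $2^{3\Lambda}\le(4D)^3$ profiles occur.

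Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb C^N$, with $|\mathcal N|\le25^N$. Its convex hull contains the ball of radius $1/2$. By convexity,
$$Y_{\rm c}\le2\max_\lambda\ \max_{(\ell_i,v_i)}\Big\|\sum_{i=1}^{2D}\lambda_i(\Xi_{\ell_i}v_i)\varphi_{\ell_i}^{\mathsf T}\Big\|_{(m)}.\tag{17}$$
The inner maximum is over orderings $(\ell_i)$ of the frequencies and choices $v_i\in\mathcal N$.

**4) A recursion over frequencies.** Fix a profile $\lambda$ and a level $\rho>0$. Put
$$\kappa_i=2D\lambda_i^2,\qquad\Psi(U)=\sum_{r,t}(|U_{rt}|-\rho)_+^2.$$
We define $\Phi_i(\mathcal F,U)$ for sets $\mathcal F$ of $i$ frequencies. Set $\Phi_{2D}(\mathcal F,U)=\Psi(U)$ and
$$\Phi_{i-1}(\mathcal F,U)=\max_{\ell\notin\mathcal F,\ v\in\mathcal N}\ \inf_{\zeta\in\mathbb C^J}\Big\{\kappa_i\|\Xi_\ell v-\zeta\|^2+\Phi_i\big(\mathcal F\cup\{\ell\},U+\lambda_i\zeta\varphi_\ell^{\mathsf T}\big)\Big\}.$$
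The function $\Phi_i(\mathcal F,\cdot)$ depends only on the matrices $\Xi_\ell$ with $\ell\notin\mathcal F$.

Let $U$ be any array appearing in (17) for this profile. Make its choices $(\ell_i,v_i)$ in the successive maxima. For $U'=\sum_i\lambda_i\zeta_i\varphi_{\ell_i}^{\mathsf T}$, orthogonality gives $\sum_i\kappa_i\|\Xi_{\ell_i}v_i-\zeta_i\|^2=\|U-U'\|_F^2$. Since $\sqrt\Psi$ is $1$-Lipschitz,
$$\Phi_0(\emptyset,0)\ge\inf_{U'}\{\|U-U'\|_F^2+\Psi(U')\}\ge\tfrac12\Psi(U).\tag{18}$$

Next let $\sigma_i^2=\sum_{n>i}\lambda_n^2$ and $\Psi_i(U)=\sum_{r,t}\mathbb E(|U_{rt}+\sigma_ig|-\rho)_+^2$. These functions are sums over entries, and the entries of $\varphi_\ell$ have modulus one. Hence, for every $\ell$ and $\xi\sim\mathcal{CN}(0,I_J)$,
$$\mathbb E\Psi_i(U+\lambda_i\xi\varphi_\ell^{\mathsf T})=\Psi_{i-1}(U).\tag{19}$$

Put $E=\log(2D\cdot25^N)$ and $\kappa_{2D+1}=0$. We claim that, for deterministic $\mathcal F,U$ and every positive $\vartheta\ge\kappa_{i+1}$,
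$$\vartheta\log\mathbb Ee^{\Phi_i(\mathcal F,U)/\vartheta}\le\Psi_i(U)+E\sum_{n>i}\kappa_n.\tag{20}$$

This is an equality for $i=2D$. Assume it for $i$, and consider $i-1$. The left side is nonincreasing in $\vartheta$, so we may take $\vartheta=\kappa_i$.

Fix $(\ell,v)$ and condition on $\Xi_\ell$. The function $\Phi_i(\mathcal F\cup\{\ell\},\cdot)$ is independent of this matrix, and $\kappa_i\ge\kappa_{i+1}$. The expectation of an infimum is at most the infimum of the expectations. By the induction hypothesis, the conditional exponential moment of the term indexed by $(\ell,v)$ is therefore at most
$$\exp\Big(\inf_\zeta\Big\{\|\Xi_\ell v-\zeta\|^2+\frac1{\kappa_i}\Psi_i(U+\lambda_i\zeta\varphi_\ell^{\mathsf T})\Big\}+\frac E{\kappa_i}\sum_{n>i}\kappa_n\Big).$$
Since $\Xi_\ell v\sim\mathcal{CN}(0,I_J)$, (14) and (19) bound the mean of this expression by $\exp\big([\Psi_{i-1}(U)+E\sum_{n>i}\kappa_n]/\kappa_i\big)$. Summing over the at most $e^E$ pairs $(\ell,v)$ proves (20) for $i-1$.

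**5) Conclusion.** We have $\sum_i\kappa_i\le12D$. From $\Pr(|g|>x)=e^{-x^2}$ and $\sigma_0^2\le6$, we get $\Psi_0(0)\le12DJe^{-\rho^2/6}$. Thus (20) gives
$$\mathbb Ee^{\Phi_0(\emptyset,0)/12D}\le\exp\big(E+Je^{-\rho^2/6}\big).$$
Also $\|U\|_{(m)}^2\le2\rho^2m+2\Psi(U)$. By (17) and (18), $Y_{\rm c}^2\le8\rho^2m+16\max_\lambda\Phi_0(\emptyset,0)$. Therefore
$$\mathbb Ee^{Y_{\rm c}^2/192D}\le(4D)^3\exp\Big(E+\frac{\rho^2m}{24D}+Je^{-\rho^2/6}\Big).$$
Taking $\rho^2=6\log(eK/m)$ proves (16). ∎

## APPENDIX C: PROOF OF LEMMA 2

Every exceptional event below has probability at most $Ce^{-c\eta^2K/D}$. We assume $\eta\le0.002$ and use $ND\le K_0$.

**1) Sample covariance.** We follow the Toeplitz symbol argument used for one stream in [19], [20]. Read the $K'=K+D-1$ times $2-D,\dots,K$ cyclically. The $K'$ cyclic windows are $s_1,\dots,s_K$ and $D-1$ extra windows, which are distributed as $s_1,\dots,s_{D-1}$.

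Apply Lemma 1 to $D$ samples, with $m=D$ and $x=\eta^2K/D$. The outer products of the extra windows then sum to a matrix of norm at most $C(K_0+\eta^2K)\le\eta K/4$.

The sum of all cyclic outer products, minus $K'I$, is block Toeplitz with blocks
$$T_d=\sum_ta[t+d]a[t]^{\mathsf H}-K'\mathbf 1[d=0]I.$$
Its norm is at most $\sup_\phi\|T(\phi)\|$, where $T(\phi)=\sum_{|d|<D}T_de^{id\phi}$ is Hermitian. Use Bernstein's inequality for trigonometric polynomials and a $1/4$-net. The supremum is then at most $4\max|u^{\mathsf H}T(\phi)u|$, where the maximum is over at most $7D$ angles and $81^N$ unit vectors.

Each $u^{\mathsf H}T(\phi)u$ is a centered quadratic form in the stream entries. Its coefficient matrix has norm $O(D)$ and squared Frobenius norm $O(DK)$. By Hanson–Wright and a union bound, all these forms are at most $\eta K/8$ in modulus. Since $K'-K\le\eta K/4$, we obtain $\|S-I\|\le\eta$.

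**2) Gradient.** Let $s_k^\perp$ be $s_k$ with coordinate $j$ set to zero. Let $\chi$ be a function on the constellation with $|\chi|\le9$ and mean zero. We claim that
$$\Big\|\frac1K\sum_k\chi(a_k)s_k^\perp\Big\|\le\eta/2.\tag{21}$$
Distinct coordinates of one window are distinct independent variables. Decoupling of order two therefore lets us replace $(a_k)$ by an independent copy, at the cost of absolute constants. Condition on the windows, with $\|S\|\le2$. For a fixed unit $v$, Hoeffding's inequality bounds the inner product with $v$ by a prescribed small multiple of $\eta$, except with probability $4e^{-c\eta^2K}$. A $1/2$-net of size $25^{ND}$ proves (21).

Apply (21) to the odd function $\chi(a)=\psi(\bar a)$. The remaining coordinate of $\nabla f(z)$ is an average of the i.i.d. bounded centered variables $|a_k|^4-R_2|a_k|^2$. It is at most $\eta/2$ in modulus by Hoeffding's inequality. For $Q=4$, every $\psi(\bar a_k)$ is zero.

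**3) Hessian.** From (10),
$$\nabla^2f(z)[v]=(2-R_2)v^{\mathsf H}Sv+2v^{\mathsf H}W_1v+\operatorname{Re}(v^{\mathsf H}W_2\bar v),$$
where
$$W_1=\frac1K\sum_k(|a_k|^2-1)s_ks_k^{\mathsf H},\qquad W_2=\frac1K\sum_k\bar a_k^2s_ks_k^{\mathsf T}.$$
Both weights are even, centered functions of $a_k$, bounded by $3$. Both matrices have diagonal means. We split each $W_i-\mathbb EW_i$ into three parts and bound each part by $0.002$. The total error is then at most $\eta+3(0.006)\le0.02$.

*Diagonal.* In a given entry, each summand shares variables with at most two others. The summands thus split into three independent families. Bernstein's inequality and a union bound over the $ND$ entries give the bound $\eta$.

*Row and column $j$, off the diagonal.* These are sums of the form (21), or their conjugates, with odd functions $\chi$. Together they have norm at most $\eta$.

*Remaining entries.* Each summand involves three distinct variables, so decoupling of order three applies. Deleting a row and a column does not increase a matrix norm, and deleting the diagonal at most doubles it. It is thus enough to bound
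$$\frac1K\Big|\sum_k\omega_ku_ku_k'\Big|$$
by a sufficiently small absolute constant, for at most $81^{2ND}$ pairs of unit vectors $(v,v')$. Here $|u_k|=|s_k^{\mathsf H}v|$ and $|u_k'|=|(s_k')^{\mathsf H}v'|$ come from independent records. The weights $\omega_k$ are i.i.d., centered, bounded by $3$, and independent of both records.

Condition on both sample covariances having norm at most $2$, and on (11) for the first record. Let $\mathcal I$ index the $\lceil\theta K\rceil$ largest $|u_k|$. By Cauchy–Schwarz, these indices contribute at most $3\sqrt{2\delta}$.

Outside $\mathcal I$ we have $|u_k|^2\le2/\theta$, so $\sum_{k\notin\mathcal I}|u_ku_k'|^2\le4K/\theta$. By Hoeffding's inequality, these indices contribute at most $\sqrt\delta$, except with probability $4e^{-c\delta\theta K}$. Fix a small absolute $\delta$. The union bound over pairs then succeeds for $K\ge CK_0$. ∎

## APPENDIX D: PROOF OF LEMMA 3

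Let $\|v\|=1$. By independence and $\mathbb Ea^2=0$,
$$\mathbb E\nabla^2f(z)[v]=2R_2(\operatorname{Re}v_j)^2+(2-R_2)\sum_{i\ne j}|v_i|^2\ge0.6\big(1-(\operatorname{Im}v_j)^2\big).$$

Work on the event of Lemma 2 and on (11) with $\delta=10^{-3}$. Set $5\epsilon=\epsilon_0=\min\{\theta/2,10^{-7}\}$. For $\|q-z\|\le\epsilon_0$, let
$$\mathcal I=\{k:|s_k^{\mathsf H}(q-z)|>\sqrt{\epsilon_0}\}.$$
Since $\|S\|\le2$, we have $|\mathcal I|\le2\epsilon_0K\le\theta K$.

For $k\notin\mathcal I$ we have $|y_k|<2$, so clipping is inactive and
$$|\Theta(y_k,u_k)-\Theta(\bar a_k,u_k)|\le3|y_k-\bar a_k|\,(|y_k|+|a_k|)\,|u_k|^2\le12\sqrt{\epsilon_0}\,|u_k|^2.$$
For $k\in\mathcal I$ we use $\Theta(y_k,u_k)\ge0\ge\Theta(\bar a_k,u_k)-9|u_k|^2$. Summing and applying (11) gives
$$\nabla^2f(q)[v]\ge\nabla^2f(z)[v]-24\sqrt{\epsilon_0}-9\delta\ge0.55-0.6(\operatorname{Im}v_j)^2.$$
This is at least $1/2$ when $|\operatorname{Im}v_j|\le1/4$. ∎

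## APPENDIX E: PROOF OF LEMMA 5

Use the blocks of Appendix B, and consider one parity class. Let $Z_r$ be the centered sum of $\xi_ks_k$ over block $r$. These vectors are independent, and there are at most $K/D$ of them.

Let $X_r$ be the matrix whose columns are the windows in block $r$. Lemma 1, applied to $D$ samples, gives $\mathbb E\|X_r\|^8\le CK_0^4$. By Cauchy–Schwarz,
$$\mathbb E\|Z_r\|^4\le16\,\mathbb E\Big[\|X_r\|^4\Big(\sum_{k\in\text{block }r}|\xi_k|^2\Big)^2\Big]\le CK_0^2D^2.$$
For deterministic $v$, Minkowski's inequality gives $\mathbb E|v^{\mathsf H}Z_r|^2\le CD^2\|v\|^2$. Hence $\mathbb E|Z_r^{\mathsf H}Z_{r'}|^2\le CD^3K_0$ for $r\ne r'$.

Now expand
$$\Big\|\sum_rZ_r\Big\|^2=\sum_r\|Z_r\|^2+2\sum_{r<r'}\operatorname{Re}Z_r^{\mathsf H}Z_{r'}.$$
The first sum has mean at most $CKK_0$ and variance at most $CKDK_0^2\le CK^2DK_0$. The terms of the second sum are centered and uncorrelated, so its variance is also at most $CK^2DK_0$.

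Dividing by $K^2$ and combining the two parity classes proves (12). Markov's inequality then gives $\Pr(\|Z\|>\eta)\le CDK_0/(\eta^4K^2)\le CD/(\eta^2K)$. ∎

## APPENDIX F: PROOF OF THEOREM 1

Work on the events of Lemmas 2 and 3. Consider a segment with displacement $h$ that lies within $5\epsilon$ of $z$, and suppose $|\operatorname{Im}h_j|\le\|h\|/4$. Let $A$ be its operator from Lemma 4, with $r=1$.

Lemma 3 gives $\operatorname{Re}\langle Ah,h\rangle\ge\|h\|^2/2$. Since $(A+1.5I)(4BI-A)\succeq0$,
$$\|Ah\|^2\le4B\operatorname{Re}\langle Ah,h\rangle+6B\|h\|^2\le16B\operatorname{Re}\langle Ah,h\rangle.$$
Combining these two bounds with weights $2/3$ and $1/3$ yields
$$\operatorname{Re}\langle Ah,h\rangle\ge\frac13\|h\|^2+\frac1{48B}\|Ah\|^2.\tag{22}$$

**Part (a).** The gradient commutes with phase rotations, so we may assume $z_q=z$. Then $h=q-z$ has $\operatorname{Im}h_j=0$, and (22) is (7).

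**Part (b).** Put $\Delta_k=s_k^{\mathsf H}(p-z)$ and $\xi_k=\psi(\bar a_k+\Delta_k)-\psi(\bar a_k)$. Then $|\xi_k|\le C(|\Delta_k|+|\Delta_k|^3)$, so $\|\xi_k\|_{L^8}\le C\nu$. Since $\mathbb E\nabla f(z)=0$,
$$\nabla f(p)=\nabla f(z)+\mathbb E\nabla f(p)+Z,$$
where $Z$ is the centered average of $\xi_ks_k$. By Lemma 5, $\|Z\|\le C\nu\eta$ except with probability $CD/(\eta^2K)$. If $\nu=0$, then $Z=0$ surely.

Clipping affects $\psi(\bar a_k+\Delta_k)$ only if $|\Delta_k|\ge2-\sqrt3$, and the change is then at most $C|\Delta_k|^3$. Hence $\|\mathbb E\nabla f(p)-\nabla F(p)\|\le C\nu^3$.

Next, $\|p\|^2=p_j=1-\nu^2$, $\sum_{i\ne j}|p_i|^2\le\nu^2$ and $Pe_j=p$. By (15),
$$P\nabla F(p)=\big[2(1-\nu^2)-R_2-(2-R_2)(1-\nu^2)^3\big]p+O(\nu^3)=O(\nu^2).$$
Altogether,
$$\|P\nabla f(p)\|\le C\big(\nu^2+\eta\nu+\eta\,\mathbf 1[Q\ne4]\big).$$

Take $c\le\epsilon/2$, and let $\hat q$ minimize $f$ over the compact convex set
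$$\{q\in V:\ \operatorname{Im}q_j=0,\ \|q-p\|\le\epsilon/2\}.$$
This set contains $p$, so $\operatorname{Re}\langle\nabla f(\hat q),\hat q-p\rangle\le0$. By Lemma 3,
$$\tfrac12\|\hat q-p\|^2\le\operatorname{Re}\langle\nabla f(\hat q)-\nabla f(p),\hat q-p\rangle\le\|P\nabla f(p)\|\,\|\hat q-p\|.$$
This proves (8).

For small $c$, the norm constraint is inactive and $\|\hat q-z\|\le\epsilon$. A small phase rotation makes the $j$th coordinate of any nearby point real, without changing $f$. Thus $\hat q$ is a local minimizer on $V$, and $P\nabla f(\hat q)=0$.

**Part (c).** The starting point satisfies $\operatorname{dist}_\Sigma(q^0,\hat q)\le3\epsilon$. Suppose the same holds for $q^t$. Rotate $q^t$ so that $h=q^t-\hat q$ attains this distance. Then $\|h\|\le4\epsilon$ and $\operatorname{Im}(\hat q^{\mathsf H}\Sigma h)=0$. Consequently,
$$|\operatorname{Im}h_j|\le\|z-\Sigma\hat q\|\,\|h\|\le\|h\|/4,$$
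and (22) applies to the segment $[\hat q,q^t]$.

We have $\Gamma\nabla f(\hat q)=0$, $h^{\mathsf H}\Sigma\Gamma=h^{\mathsf H}$ and $\Gamma\Sigma\Gamma=\Gamma$. Also $\mu\|\Gamma\|\le1/(24B)$. Therefore
$$\|q^{t+1}-\hat q\|_\Sigma^2=\|h\|_\Sigma^2-2\mu\operatorname{Re}\langle Ah,h\rangle+\mu^2(Ah)^{\mathsf H}\Gamma Ah\le\|h\|_\Sigma^2-\frac{2\mu}3\|h\|^2.$$
This gives (9) and preserves the induction hypothesis. ∎

## APPENDIX G: PROOF OF THEOREM 2

**1) The mean trajectory.** This step quantifies the classical dominant-tap argument [4], [5]. Let $q^\circ(x)$ solve $\dot q=-\nabla F(q)$ from $q^\circ$. By (15), it remains supported on the source coordinates. With $\pi_i=|q_i^\circ(x)|^2$ and $\Pi=\sum_i\pi_i$,
$$\dot\pi_i=2\big(R_2-2\Pi+(2-R_2)\pi_i\big)\pi_i.$$
Thus $2\Pi(R_2-2\Pi)\le\dot\Pi\le2R_2\Pi(1-\Pi)$, and $\Pi$ stays in $[\gamma,1/\gamma]$.

For $i\ne j$, the ratio $\rho_i=\pi_i/\pi_j$ is initially at most $1-\gamma^2$. It obeys
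$$\dot\rho_i=-2(2-R_2)\pi_j(1-\rho_i)\rho_i.$$
The ratios are nonincreasing, so $\Pi/\pi_j\le\gamma^{-2}$ and $\pi_j\ge\gamma^3$ at all times. Hence $\dot\rho_i\le-\gamma^5\rho_i$ and $\Pi-\pi_j\le\gamma^{-3}e^{-\gamma^5x}$.

Finally, $y=1/\pi_j-1$ satisfies $|y(0)|\le1/\gamma$ and $\dot y=-2R_2y+4(\Pi-\pi_j)/\pi_j$. It therefore tends to zero at a rate depending only on $\gamma$. So there is $T=T(\gamma)$ such that
$$\operatorname{dist}(q^\circ(x),z)\le\epsilon/2\qquad\text{for all }x\ge T.$$

**2) Error along the mean trajectory.** Below, $C'$ denotes constants depending only on $\gamma$. Work on the events of Theorem 1 and Lemma 2. There $B\ge1$, so we may assume $\mu\le c_\gamma\le1$.

Put $t_1=\lceil T/\mu\rceil$ and $r^t=Pq^\circ(\mu t)$. These points are deterministic. Let $Z_t=\nabla f(r^t)-\mathbb E\nabla f(r^t)$. Each $Z_t/C'$ satisfies (12). By convexity, the same bound holds with $\|Z\|^2$ replaced by the average of $\|Z_t/C'\|^2$ over $t<t_1$. Hence, except with probability $CD/(\eta^2K)$,
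$$\frac1{t_1}\sum_{t<t_1}\|Z_t\|\le C'\eta.$$

Clipping changes $\psi(y)$ by at most $|y|^5/\tau$, so $\|\mathbb E\nabla f(r^t)-\nabla F(r^t)\|\le C'/\tau$. By (15), $\nabla F$ is bounded by $C'$ and is $C'$-Lipschitz on $\{\|q\|^2\le1/\gamma\}$. Also $\|r^t-q^\circ(\mu t)\|\le\bar\nu\gamma^{-1/2}$ and $\|\Gamma-P\|\le2\eta$. For the update map $\mathcal T(q)=q-\mu\Gamma\nabla f(q)$, these facts give
$$\|\mathcal T(r^t)-r^{t+1}\|_\Sigma\le C'\mu\big(\mu+\eta+\bar\nu+\tau^{-1}+\|Z_t\|\big).$$

**3) Stability.** Apply Lemma 4 with $r=2/\gamma$. On $V$, the operator $\Gamma A$ is self-adjoint for the real $\Sigma$-inner product, with spectrum in $[-2,9B/\gamma]$. If $\mu B\le\gamma/9$, then $\mathcal T$ is $(1+2\mu)$-Lipschitz in $\|\cdot\|_\Sigma$ on $\{q\in V:\|q\|^2\le4/\gamma\}$.

This set contains $q^t$ whenever $\|q^t-r^t\|_\Sigma\le1/2$. Provided this has held at all earlier steps, we obtain, for $t\le t_1$,
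$$\|q^t-r^t\|_\Sigma\le C'e^{2(T+1)}\big(\|q^0-q^\circ\|+\mu+\eta+\bar\nu+\tau^{-1}\big).$$
Choose $c_\gamma$ small and $C_\gamma$ large, so that the right side is at most $\epsilon/8$ and $\bar\nu\gamma^{-1/2}\le\epsilon/4$. By induction the bound holds through $t_1$. Thus $\operatorname{dist}(q^{t_1},z)\le\epsilon$, and Theorem 1(c) applies from that step. ∎

## APPENDIX H: PROOF OF THEOREM 3

Let $v$ be a unit vector with $v_j=0$. Insert $q=z+xv$ in (7), divide by $x^2$, and let $x\to0$. With $A$ the derivative of $\nabla f$ at $z$, this gives $\operatorname{Re}\langle Av,v\rangle\ge1/\alpha+\|Av\|^2/\beta$. By Cauchy–Schwarz,
$$1/\alpha\le\nabla^2f(z)[v]\le\beta.$$

For QPSK, (10) gives $\nabla^2f(z)[v]+\nabla^2f(z)[iv]=2v^{\mathsf H}Sv$. Taking $v$ to be a coordinate vector shows that $\alpha\ge1$.

Let $X$ have rows $s_k^{\mathsf H}$. Deleting column $j$ lowers $\|X\|^2$ by at most $K$, so $\beta\ge\|X\|^2/K-1$. It remains to show that $\|X\|^2\ge cK_0$.

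A single row gives $\|X\|^2\ge LD$, which suffices when $\log D\le L$. Otherwise $D\ge3$ and $K_0\le2D\log D$, and we argue as in [19]. Let $m=\lfloor D/2\rfloor$. Keep the first $m$ rows and the $D$ columns of the first user. Testing with complex exponentials on both sides gives
$$\|X\|\ge\frac1{\sqrt{mD}}\sup_\phi\Big|\sum_tn_t\,\overline{a_1[t]}\,e^{it\phi}\Big|,$$
where $a_1[t]$ is the first user's symbol and $n_t$ counts the pairs $(k,d)$ with $1\le k\le m$, $0\le d<D$ and $k-d=t$.

We have $n_t=m$ at $D-m+1$ consecutive times. Condition on the real parts of the symbols at those times. Jensen's inequality and the Salem–Zygmund bound give $\mathbb E\|X\|\ge c\sqrt{D\log D}$.

Finally, $\|X\|$ is a convex $\sqrt D$-Lipschitz function of the symbols. By convex concentration, it is at least half its mean except with probability $Ce^{-c\log D}\le Ce^{-c(L+\log D)/2}$. ∎
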